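# THE TORTOISE ON ANY TERRAIN: EXACT REGRESSION QUANTILES IN INPUT-SPARSITY TIME FOR ARBITRARY DESIGNS WITH REGULAR NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For random samples and fixed $p$, Portnoy and Koenker (1997) reduced a quantile regression on $n$ observations to problems of size $O((np)^{2/3})$, at a cost of $O_p(np)$. We allow an arbitrary full-rank $n\times p$ design with $s$ nonzero entries. The responses are independent, have some bounded moment, and have densities bounded above and, near the population fit, below. Using a strongly polynomial linear programming solver, a recursive form of preprocessing then finds an exact regression quantile in $O(s+p^{C})$ operations with high probability. With an intercept and iid errors having a Lipschitz density, any $J\le n$ quantiles in an interval where these conditions hold cost $O(s+n\log J+J^{1+\epsilon}p^{C})$ altogether. Without those extra assumptions, the entire process on such an interval is computed in time nearly linear in $n$ plus the number of breakpoints, and polynomial in $p$.

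## 1. Introduction

A regression quantile (Koenker and Bassett, 1978) interpolates $p$ observations and depends on the other responses only through the signs of their residuals. Portnoy and Koenker (1997) turned this fact into an algorithm. They fit a subsample, put a confidence band around the fit, and merge the observations outside the band into two "globs". Their Theorem 6.1 bounds the cost by

$$O_p\big((np)^{2(1+a)/3}p^3\log n\big)+O_p(np),$$

where $a$ describes the underlying interior point method. The proof concerns one quantile, fixed $p$, and an iid sample with a bounded continuous joint density. Their remarks leave the case of growing $p$ conjectural, and express doubt that recursion can be applied to the globbed sample.

Large applications often have a different shape. Dummy variables and splines produce sparse designs with many columns and very uneven leverage. Analysts also tend to want many quantiles, sometimes all of them.

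We remove the assumptions on the design and the restriction to fixed $p$. We retain conditions on the responses: independence, a moment bound, and the density bounds stated in Section 3. Section 4 shows that $np$ can then be replaced by the number $s$ of nonzero entries, with a remainder polynomial in $p$ alone. For responses with exponential tails, the effective sample size falls from $(np)^{2/3}$ to $p^2\log^4n$ if logarithmically many subproblems are allowed. Section 5 treats many quantiles. In the iid-error model with an intercept and a Lipschitz density, $J$ quantiles add only $n\log J$ to the leading term. Under the general conditions, the whole process on an interval takes nearly linear time for fixed $p$. All running times hold with high probability over the responses and the algorithm's random choices.

Two ingredients make the recursion work. We subsample only the nonlinear part of the loss inside the band, keeping the linear part exact. We also measure error on a scale that changes at every stage. The sample objective satisfies a growth inequality on all these scales simultaneously, whatever the design.

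## 2. Background on $\ell_1$ Computation

Write $r_i(b)=y_i-x_i'b$ and $\rho_\tau(r)=r(\tau-I(r<0))$. We seek an exact minimizer of

$$R_\tau(b)=\sum_{i=1}^n\rho_\tau(r_i(b)).$$

For fixed $p$, Zemel (1984) solves this problem in linear time, with a constant at least exponential in $p$. The interior point methods of Lee and Sidford (2015) and van den Brand et al. (2021) cost $\tilde O(\sqrt p\,(s+p^2))$ and $\tilde O(np+p^{5/2})$ respectively, times factors logarithmic in precision and conditioning. Row sampling has cost nearly linear in $s$, but gives approximate solutions, with a remainder polynomial in the inverse accuracy. See Yang, Meng and Mahoney (2014), Cohen and Peng (2015), and Li et al. (2020). These results need no statistical model.

The closest methodological antecedent is Jambulapati et al. (2024). They combine iterative refinement with weights computed at many scales to solve $\ell_q$ regression to high accuracy for $1<q\le2$. Their refinement uses curvature that the absolute value lacks. We borrow their weights, which extend those of Cohen and Peng, and obtain the curvature from the noise. Keeping the linear part exact is the control-variate device used by Johnson and Zhang (2013). Repeated sampling within a shrinking bracket goes back to Floyd and Rivest (1975) and Munro and Paterson (1980).

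For many quantiles, the parametric simplex method of Koenker and d'Orey (1987) examines the full sample at each breakpoint. Portnoy (1991) showed, under conditions on the design and errors, that there are $O_p(n\log n)$ breakpoints. Chernozhukov, Fernández-Val and Melly (2022) use each quantile to preprocess the next, but still make a full pass for each quantile.

## 3. Computational Complexity and the Model

The design $X$ is fixed, has rank $p$, and has no zero rows. Row $i$ has $s_i$ nonzero entries, and $s=\sum s_i\ge n$. Real arithmetic, square roots, comparisons, and uniform or normal random variates have unit cost.

A *reduced problem of size $M$* asks for the minimum of a linear function plus $M$ positively weighted terms $\rho_\tau(r_i(b))$. The linear function plays the role of the globs. Our algorithms call a *solver* that returns any exact minimizer of such a problem, or reports that none exists. The solver is *polynomial* if it takes $(M+p)^{O(1)}$ operations.

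Polynomial solvers exist. Improving a 2026 result of OpenAI, Li, Tang and Fang (2026, Theorem 1) solve any real linear program with $m$ inequalities and $k$ variables in $O(km^2+m^{50})$ operations. Our bounds on the number and size of the calls do not depend on that result.

Let $T\subset(0,1)$ be a closed interval, possibly a single point. We assume the following for a known constant $\kappa\ge4$.

**(C1)** The $y_i$ are independent, with distribution functions $F_i$ and densities $f_i\le\kappa$.

**(C2)** For each $\tau\in T$ there is a $\beta(\tau)$ such that, with $q_i(\tau)=x_i'\beta(\tau)$,
$$\sum_i\{\tau-F_i(q_i(\tau))\}x_i=0,\qquad f_i\ge1/\kappa\ \text{ on }[q_i(\tau)-2,\,q_i(\tau)+2].$$

**(C3)** The variables $Y_i^*=\sup_{\tau\in T}|y_i-q_i(\tau)|$ satisfy $\mathbf E(Y_i^*)^{1/\kappa}\le\kappa$.

The number 2 only fixes the unit of measurement. The tails are called *light* if also $\mathbf E\exp(Y_i^*/\kappa)\le\kappa$.

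These conditions permit heteroscedasticity and misspecification. They do not follow from the hypotheses of Portnoy and Koenker's Lemma A.1 alone. They do hold, conditionally on $X$ and in suitable units, in the iid-error model for which those authors construct their bands. There the bounded continuous error density is positive at the quantile of interest.

Constants depend only on $\kappa$ and, where relevant, on $\epsilon$ and the solver. Given $\alpha\in[1/n,1]$, put

$$V=C_1p\log^3n,\qquad A=C_2VB,\qquad B=\begin{cases}C\log n&\text{for light tails},\\ (p\log n/\alpha)^{C}&\text{in general},\end{cases}\tag{3.1}$$

with sufficiently large constants. We may suppose that $n$ is large and $A\le n$, since otherwise the full problem is already small enough for the solver.

Throughout, $t_i=x_i'u$. For a scale $\theta>0$ write $\bar\theta=\min(\theta,1)$ and define

$$E_\theta(u)=\sum_i\min\{t_i^2,\bar\theta|t_i|\},\qquad K_\theta=\{u:E_\theta(u)\le A\theta\}.\tag{3.2}$$

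The sets $K_\theta$ are compact, symmetric and increasing in $\theta$. The function $\sqrt{E_\theta}$ is subadditive, because $\min\{t,\sqrt{\bar\theta t}\}$ is increasing and concave on $t\ge0$. It also increases strictly along rays. Hence a convex function that exceeds its value at zero by at least $\eta>0$ on a level set of $E_\theta$ does so everywhere outside that set. We refer to this argument simply as *convexity*.

The essential property of the model is proved in Lemma A.2. With probability $1-O(\alpha)$, every minimizer $\hat b$ of every $R_\tau$, $\tau\in T$, satisfies

$$R_\tau(\hat b+u)-R_\tau(\hat b)\ge\frac{A\theta}{64\kappa}\qquad\text{for }u\in\partial K_\theta,\quad 0<\theta\le n^{C_0}.\tag{3.3}$$

Here $C_0$ is a large constant.

## 4. Recursive Preprocessing for Quantile Regression

Choose an integer $g$ with $2\le g\le n$, and put $\ell=\lceil\log n/\log g\rceil$. Let $\Theta$ consist of the $O(\ell)$ integer powers of $g$ in $[n^{-3},n^{C_0}]$. Call $c$ a *$\theta$-center* for $\tau$ if $\hat b-c\in K_\theta$ for every minimizer $\hat b$ of $R_\tau$. Each stage will turn a $\theta$-center into a $(\theta/g)$-center.

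### 4.1. Implementation.

Observation $i$ has a band half-width $w_i(\theta)$, constructed below. It also has an independent uniform variate $\xi_i\in[0,1]$, drawn once. Given $c$, $\theta$ and probabilities $\pi_i$, set

$$\psi_i=\tau-I(r_i(c)<0),\qquad S=\{i:|r_i(c)|\le w_i(\theta),\ \xi_i\le\pi_i\},$$

$$\tilde R(b)=\sum_{i=1}^n\psi_ir_i(b)+\sum_{i\in S}\pi_i^{-1}\{\rho_\tau(r_i(b))-\psi_ir_i(b)\}.\tag{4.1}$$

Minimizing $\tilde R$ is a reduced problem of size $|S|$, and it is assembled in one pass of cost $O(s)$. The algorithm is as follows.

```
compute the widths
c ← a sketched least-squares fit
θ ← the largest member of Θ
while (θ > 1/n) {
    π_i ← min(1, g w_i(θ)/θ) for all i
    c ← a minimizer of (4.1)
    θ ← θ/g
}
b ← a minimizer of (4.1) with every π_i = 1
if (4.1) equals R_τ at b, return b
```

Here and in Section 5, if a step is undefined or a check fails, we apply the solver to the full data instead.

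### 4.2. Confidence Bands.

The bands depend on the design but not on the responses.

**Lemma 4.1.** *For $\theta\in\Theta$ there are widths $w_i(\theta)>0$, nondecreasing in $\theta$, and norms $\|\cdot\|_\theta$, each a maximum of $O(\ell)$ Euclidean norms, such that*

$$|x_i'u|\le w_i(\theta)\|u\|_\theta,\qquad E_\theta(u)\le4A\theta\ \Longrightarrow\ \|u\|_\theta\le1,\tag{4.2}$$

$$\sum_i\min\{w_i(\theta)^2,\bar\theta w_i(\theta)\}=O(gpA\theta).\tag{4.3}$$

*They can be computed with success probability $1-O(\alpha)$ in $O(\ell^3s+\alpha^{-1}p^4\log^4n)$ operations, or deterministically in $O(\ell^2np^2)$ operations.*

**Proof:** Fix $\theta$. Put $\Lambda=4A\theta$ and $\gamma=Cg^{1/7}$. Given positive weights $v_i$, we need a matrix $G$ and positive numbers $z_i$ with

$$\tfrac12\sum v_ix_ix_i'\preceq G\preceq2\sum v_ix_ix_i',\qquad 1\le\frac{z_i^2}{\Lambda x_i'G^{-1}x_i}\le\gamma.\tag{4.4}$$

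Exact computation costs $O(np^2)$. Alternatively, use the sparse embedding of Clarkson and Woodruff (2013), which has one nonzero entry in each column. With $O(p^2/\alpha')$ rows it preserves squared lengths on a given $p$-dimensional subspace within a factor of two, with probability $1-\alpha'$ (Nelson and Nguyen, 2013). This yields $G$ in $O(s+p^4/\alpha')$ operations. We take $\alpha'=\alpha/\ell^2$.

Projection on $k$ Gaussian vectors then estimates every $x_i'G^{-1}x_i$ up to a factor distributed as $\chi_k^2/k$, at cost $O(ks+kp^2+p^3)$. Chernoff's bounds place this factor in $[\gamma^{-1/2},\gamma^{1/2}]$ except with probability $2\gamma^{-k/8}$. Thus $k=O(\ell)$ suffices for (4.4).

Starting from $v_i=1$, iterate $v_i\leftarrow\min(1,\bar\theta/z_i)$. Let $\Delta_j$ be the largest absolute change in $\log v_i$ at step $j$. Leverages are at most one, so $\Delta_1=O(\log n)$. Changing all weights by factors within $e^{\pm\Delta}$ changes the inverse quadratic forms by factors within $e^{\pm\Delta}$. Consequently

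$$\Delta_{j+1}\le\tfrac12\Delta_j+\tfrac12\log(4\gamma).$$

After $O(\log2\ell)$ steps, (4.4) holds with each $v_i$ within a factor $\gamma_1=(4\gamma)^2$ of $\min(1,\bar\theta/z_i)$.

Put $Z=(u'Gu/\Lambda)^{1/2}$. Cauchy–Schwarz gives $|t_i|\le z_iZ$, and therefore

$$\Lambda Z^2\le2\sum v_it_i^2\le2\gamma_1\max(1,Z)E_\theta(u).$$

If $E_\theta(u)\le\Lambda$, then $Z\le2\gamma_1$. So (4.2) holds with $\|u\|_\theta=Z/(2\gamma_1)$ and $w_i=2\gamma_1z_i$. Since leverages sum to $p$,

$$\sum\min(w_i^2,\bar\theta w_i)\le4\gamma_1^3\sum v_iz_i^2\le8\gamma_1^3\gamma\Lambda p,$$

which is (4.3). Finally, replace each width by its minimum, and each norm by its maximum, over the scales at least $\theta$. Both properties persist because $E_\theta/\theta$ is nonincreasing in $\theta$. ∎

The same embedding, applied to $[X,y]$, gives a starting fit with $\|y-Xc\|_2\le2\|y-X\beta(\tau)\|_2$. By (C3), $\max Y_i^*\le(\kappa n^2)^\kappa$ with probability at least $1-1/n$. Together with the first assertion of Lemma A.2, this makes $c$ a $(\max\Theta)$-center when $C_0$ is large.

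The *good event* is that the starting fit is such a center and the conclusions of Lemmas 4.1, A.1 and A.2 hold. Its probability is $1-O(\alpha)$. The remaining arguments of this section and the next are deterministic on that event.

### 4.3. Choosing $g$.

The parameter $g$ trades the number of stages against their size.

**Lemma 4.2.** *On the good event, let $c$ be a $\theta$-center, where $\theta\in\Theta$. Put $\theta'=\theta/g$ and $\pi_i=\min(1,w_i(\theta)/\theta')$. Then $|S|=O(g^2pA)$, the function $\tilde R$ has a minimizer, and each of its minimizers is a $\theta'$-center.*

**Proof:** Write $w_i=w_i(\theta)$. For fixed $c$, the probability that $i\in S$ is at most

$$\min(1,2\kappa w_i)\min(1,gw_i/\theta)\le2\kappa g\min(w_i^2,\bar\theta w_i)/\theta.$$

The size bound follows from (4.3) and Lemma A.1, which is uniform in $c$.

Let $\hat b$ minimize $R_\tau$, and let $u\in\partial K_{\theta'}$. For $0\le\lambda\le1$, subadditivity and (4.2) give

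$$|t_i|\le w_i,\qquad |x_i'(\hat b+\lambda u-c)|\le w_i.$$

Hence $\phi_i=I(r_i(\hat b+\lambda u)<0)-I(r_i(c)<0)$ vanishes outside the band. The increment of $\tilde R-R_\tau$ from $\hat b$ to $\hat b+u$ is therefore

$$\int_0^1\sum_{i:\,w_i<\theta'}\Big(\frac{I(\xi_i\le\pi_i)}{\pi_i}-1\Big)t_i\phi_i\,d\lambda.\tag{4.5}$$

Fix $\lambda$ and a choice of positive or negative part. On $\{w_i<\theta'\}$ consider the two functions

$$\frac{(t_i\phi_i)^\pm I(\xi_i\le\pi_i)}{w_i}\qquad\text{and}\qquad\frac{(t_i\phi_i)^\pm}{\theta'},$$

and set both to zero elsewhere. They take values in $[0,1]$, are simple in the sense of Lemma A.1, and have equal means. Since $|t_i|\le w_i<\theta'$, their second moments are at most

$$\frac{\min(1,2\kappa w_i)\,t_i^2}{w_i\theta'}\le\frac{2\kappa\min(t_i^2,|t_i|)}{\theta'}=\frac{2\kappa\min(t_i^2,\bar\theta'|t_i|)}{\theta'}.$$

These bounds sum to at most $2\kappa A$. By Lemma A.1, (4.5) is at most $4\theta'(2\kappa\eta A+V/\eta)$ in absolute value. For a small constant $\eta$ and large $C_2$, this is less than $A\theta'/(128\kappa)$.

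Now (3.3) shows that $\tilde R(\hat b+u)-\tilde R(\hat b)\ge A\theta'/(128\kappa)$ throughout $\partial K_{\theta'}$. By convexity, $\tilde R$ attains its minimum, and only within $\hat b+K_{\theta'}$. ∎

**Theorem 4.1.** *On every data set, the algorithm returns an exact minimizer of $R_\tau$. Under (C1)–(C3), for any design and with probability $1-O(\alpha)$, it makes $O(\ell)$ calls to the solver, each of size $O(g^2pA)$, and performs*

$$O(\ell^3s+\alpha^{-1}p^4\log^4n)$$

*other operations. With a polynomial solver and suitable $g$ and $\alpha$, the total cost is*

$$O(s+p^{C})$$

*with probability $1-O(n^{-c})$, where $c,C>0$ do not depend on $n$, $p$ or $X$.*

**Proof:** In the last step $\tilde R\le R_\tau$ everywhere. A minimizer of $\tilde R$ that passes the check therefore minimizes $R_\tau$.

On the good event, Lemma 4.2 delivers a $\theta$-center with $\theta\le1/n$. Since $w_i\le\theta+\min(w_i^2,\theta w_i)/\theta$, we have $\sum w_i=O(gpA)$. Lemma A.1 gives the same bound for the size of the final problem. By (4.2), its objective equals $R_\tau$ on $\hat b+K_\theta$. By (3.3) and convexity its minimizers lie in that set, so the check succeeds. The operation count follows from Lemma 4.1.

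For the last assertion take $g=\lceil n^\eta\rceil$ and $\alpha=n^{-\eta}$, so that $\ell=O(1/\eta)$. For a sufficiently small constant $\eta$, all costs other than $O(s)$ are at most $p^{O(1)}\sqrt n\le n+p^{O(1)}$. ∎

**Remarks.** (1.) With light tails and $g=2$, there are $O(\log n)$ subproblems of size $O(p^2\log^4n)$. For any fixed $\epsilon>0$, a bounded number of subproblems of size $O(p^2n^\epsilon)$ also suffices.

(2.) The cost is $O(s)$, the cost of reading the design, whenever $p\le n^{1/C}$. In particular, under our conditions the $O(np)$ term of Portnoy and Koenker becomes the whole cost for $p$ growing as a power of $n$. The exponent $C$ is large with present strongly polynomial solvers.

## 5. Preprocessing for the Quantile Process

Nearby quantiles can share their globs. A *list* for an interval $I\subset T$ is a set $U$ of observations, with a sign assigned to each unlisted observation. For each sign we store only the number of unlisted observations and the sum of their $(x_i,y_i)$.

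The list is *valid at scale $\theta$* if, for every $\tau\in I$ and every minimizer $\hat b$ of $R_\tau$, each unlisted residual has its assigned sign and

$$|r_i(\hat b)|>2w_i(\theta).\tag{5.1}$$

Validity passes to subintervals and to smaller scales.

At any center of scale at most $\theta$, an unlisted observation has its assigned sign and lies outside the band, by (4.2) and (5.1). Given a valid list and a $\theta$-center, we can therefore run the loop and last step of Section 4 using the list alone. This takes $O(\ell)$ calls and $O(\ell(s(U)+p))$ other operations, where $s(U)=\sum_{i\in U}s_i$.

### 5.1. Many Quantiles.

In the iid-error model, the location of the next quantile is well predicted by an order statistic of the current residuals.

**Theorem 5.1.** *Let the first column of $X$ be an intercept, and let $y_i=x_i'\beta+\varepsilon_i$, where the errors are iid with quantile function $Q$ and a $\kappa$-Lipschitz density. Assume (C1)–(C3) with $\beta(\tau)=\beta+Q(\tau)e_1$, where $e_1$ is the first coordinate vector. Fix $\epsilon>0$ and a polynomial solver. For any $J\le n$ levels in $T$, exact regression quantiles can be computed in*

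$$O(s+n\log J+J^{1+\epsilon}p^{C})$$

*operations with probability $1-O(n^{-c})$. Even if the model is false, an incorrect answer is returned with probability only $O(n^{-c})$.*

**Proof:** Take $\alpha=n^{-\eta}$ and a power of two $g\in[n^\eta,2n^\eta)$, for a small constant $\eta$. Splitting $T$ into boundedly many parts, we may assume that its length is at most $1/C_3$, with $C_3$ from Lemma A.3.

Divide $T$ repeatedly into equal intervals, with branching factors that are powers of two no larger than $g$, until there are between $J$ and $2J$ leaves. The resulting tree has bounded depth. At a level with $k$ nodes, let $\theta$ be the least member of $\Theta$ that is at least $1/k$.

Each node will have an exact solution $b_0$ at its left endpoint and a list valid at its scale. At the root, list everything and use Theorem 4.1. For $\tau$ in a node, let $\zeta(\tau)$ be the $\lceil n\tau\rceil$th smallest of all the residuals $r_i(b_0)$. Lemma A.3 shows that $b_0+\zeta(\tau)e_1$ is a $\theta$-center. The unlisted residuals are nonzero there and have their assigned signs. Thus $\zeta(\tau)$ is an order statistic of known rank within the list.

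Write $w_i=w_i(\theta)$. To the child $[\tau_1,\tau_2]$ pass the listed observations satisfying

$$\zeta(\tau_1)-3w_i\le r_i(b_0)\le\zeta(\tau_2)+3w_i.\tag{5.2}$$

Assign a positive sign to those above this range and a negative sign to those below. Since $\zeta$ is monotone, (4.2) shows that the new list is valid at the parent's scale. Compute the child's solution from the center $b_0+\zeta(\tau_1)e_1$. At a leaf, solve for each requested $\tau$ from the center $b_0+\zeta(\tau)e_1$.

We next bound the lists. Put $d(\tau)=Q(\tau)-Q(\tau_0)$, where $\tau_0$ is the parent's left endpoint. Lemma A.3 shows that $b_0+d(\tau)e_1$ is also a $\theta$-center, so $|\zeta(\tau)-d(\tau)|\le2w_i$ for every $i$. The function $Q$ is $\kappa$-Lipschitz on $T$. If the child's level has $k'$ nodes, the range in (5.2) consequently has length at most $\kappa/k'+10w_i$. Since $1/k'\le\theta\le\min(1,g^2/k')$, (4.3) gives

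$$\sum_{w_i>1/k'}w_i\le k'\sum_i\min(w_i^2,\theta w_i)=O(g^3pA).$$

Apply Lemma A.1 to the indicator of (5.2), and to $s_i/p$ times that indicator. This yields

$$|U|=O(n/k'+g^3pA),\qquad s(U)=O(s/k'+g^3p^2A).\tag{5.3}$$

At a node with $m$ children, recursive selection finds the required order statistics in $O(|U|\log m+m)$ operations. Each observation satisfies (5.2) for a consecutive run of children, located by two binary searches. It is positive before the run and negative after it. Add its data to an accumulator at each end of the run, and take cumulative sums across the children. This updates all their stored sums in $O(s(U)+mp)$ operations.

The logarithms of the branching factors sum to at most $\log2J$. By (5.3), the whole computation, including the requested solutions, costs

$$O(s+n\log2J)+J(gpA/\alpha)^{O(1)}.$$

For small $\eta$, the last term is $O(Jp^{O(1)}n^{\epsilon/(1+\epsilon)})$. Young's inequality bounds it by $O(n+J^{1+\epsilon}p^C)$.

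To verify an answer $b$, first make the usual check on its leaf's list. Then, for every proper ancestor and its child $[\tau_1,\tau_2]$ on the path to the leaf, check that

$$\|b-b_0-ze_1\|_\theta\le1\quad\text{for some }z\in[\zeta(\tau_1),\zeta(\tau_2)].$$

This involves boundedly many quadratic inequalities in $z$, and succeeds on the good event. Whenever (4.2) holds, passing these checks certifies every assigned sign, whatever the responses. ∎

**Remark.** Neither leading term can be dropped in general. Reading the design costs $s$. With an intercept alone, finding $J$ equally spaced quantiles in a fixed nondegenerate interval requires $\Omega(n\log J)$ comparisons in the comparison model (Dobkin and Munro, 1981).

### 5.2. All Quantiles.

We return to the general conditions. The function $\tau\mapsto\min_bR_\tau(b)$ is concave and piecewise linear. Let $N$ be its number of pieces on $T$. To *compute the process* is to partition $T$ into intervals and give, for each, a vector minimizing $R_\tau$ throughout that interval.

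**Theorem 5.2.** *There is an algorithm that computes the process exactly on every data set. Under (C1)–(C3), for any design and with probability $1-O(\alpha)$, it makes $O(n+N)$ calls of size $O(pA)$ and performs $O((n+N)p^2A)$ other operations. On the same event, $N=O(n(CA)^p)$.*

*In particular, with a polynomial solver and $\alpha=1/\log n$, the cost is $(n+N)(p\log n)^{O(1)}$. For fixed $p$ this is $n(\log n)^{O(p)}$.*

**Proof:** Use $g=2$ and the deterministic widths. Let $b_0$ minimize $R_{\tau_0}$, and suppose $|\tau-\tau_0|\le\delta\le1/C$. We have

$$R_\tau(b)-R_{\tau_0}(b)=(\tau-\tau_0)\sum_ir_i(b).$$

For $u\in\partial K_\theta$, the increment of this difference from $b_0$ to $b_0+u$ is at most

$$\delta\sum_i|t_i|\le\delta\{\sqrt{nA\theta}+A\max(\theta,1)\}$$

in absolute value. Let $\theta$ be the least power of two above $C(\delta+n\delta^2/A)$. For large $C$, the bound is less than $A\theta/(128\kappa)$. By (3.3) and convexity, $b_0$ is a $\theta$-center for every such $\tau$.

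Split $T$ into boundedly many intervals of length at most $\delta=1/C$. Bisect repeatedly, halving $\delta$, until $\delta\le A/n$. At each node compute a solution $b_0$ at the left endpoint, using the parent's solution and list. At a root use Theorem 4.1 and the full sample. Retain the listed observations with $|r_i(b_0)|\le3w_i(\theta)$, and assign the others their signs at $b_0$. The resulting list is valid. Since $\delta\le\bar\theta$, Lemma A.1 and (4.3) bound its size by

$$O(n\delta+pA\theta/\delta)=O(pn\delta+pA).$$

There are $O(n/A)$ nodes, and the lists at each level have total size $O(pn)$. Building the tree therefore takes $O(n)$ calls and $O(np^2\log^2n)$ other operations.

At a leaf, $|U|=O(pA)$. Replace the unlisted losses by the linear functions corresponding to their signs. By (5.1), the resulting convex objective agrees with $R_\tau$ on a neighborhood of the minimizing set of $R_\tau$. It therefore has the same minimizers, for every $\tau$ in the leaf.

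Trace its minimum by the method of Eisner and Severance (1976). Solve at the two endpoints, intersect the supporting lines so obtained, and solve at the intersection. Recurse on both sides unless the lines are optimal there. Each new call finds a new piece or falls at a breakpoint, so the leaves require $O(n+N)$ calls in total.

For each answer $b$, check $\|b-b_0\|_\theta\le1$ at its leaf and every ancestor. These checks succeed on the good event, and on any data they certify all the assigned signs. If one fails, trace the process on the full data.

Finally, each piece is attained by a solution interpolating $p$ observations with independent rows. By (5.1), these observations belong to the leaf's list. A leaf thus has at most $\binom{|U|}{p}\le(CA)^p$ pieces. ∎

## 6. Conclusions

Under regular independent noise, preprocessing can be applied recursively for every design. One exact regression quantile then costs a bounded number of passes and a term polynomial in $p$, and much of the work can be shared among quantiles.

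These are operation counts in exact arithmetic, and we report no timings. Their constants depend on the density and moment bounds, and they give no speed guarantee for adversarial responses. It remains open whether subproblems of size nearly $p$ suffice, and whether the bound of Theorem 5.1 persists when the slopes vary with $\tau$.

## Appendix A.

Condition on the widths, and attach to observation $i$ the vector

$$Z_i=(y_i,\xi_i,x_i,s_i,(w_i(\theta))_{\theta\in\Theta}),$$

of dimension $D=p+O(\log n)$. A function $h:\mathbb R^D\to[0,1]$ is *simple* if each set $\{h>z\}$, $0<z<1$, is a Boolean combination of at most 30 affine halfspaces. Because the next lemma is uniform, we may compute expectations with parameters held fixed and then substitute data-dependent values. Its proof is the symmetrization argument of Vapnik and Chervonenkis (1971).

**Lemma A.1.** *Under (C1), with probability at least $1-1/n$, every simple $h$ and every $\eta\in(0,1]$ satisfy*

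$$\Big|\sum_i\{h(Z_i)-\mathbf Eh(Z_i)\}\Big|\le\eta\sum_i\mathbf Eh(Z_i)^2+V/\eta.$$

**Proof:** For one of the permitted sets, let $M$ count the $Z_i$ in it, and put $\mu=\mathbf EM$. Let $M'$ be the count for an independent copy of the sample.

These sets cut out at most $n^{O(D)}$ subsets of the double sample. Independently exchanging each $Z_i$ with its copy preserves the joint law. Conditionally on the unordered pairs, Hoeffding's inequality bounds the probability of $|M-M'|>\sqrt{V_0(M+M')}$ by $2e^{-V_0/2}$. For a suitable $V_0=O(D\log n)$, all the sets therefore satisfy $|\sqrt M-\sqrt{M'}|\le\sqrt{V_0}$, except with probability $1/(2n)$.

For any set chosen from the original sample, Chebyshev's inequality gives $|\sqrt{M'}-\sqrt\mu|\le2$ with conditional probability at least $3/4$. Hence, except with probability $1/n$, all the sets satisfy $|\sqrt M-\sqrt\mu|\le\sqrt{V_1}$, where $V_1=(\sqrt{V_0}+2)^2$. This implies

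$$|M-\mu|\le\eta'\mu+2V_1/\eta'\qquad(0<\eta'\le1).$$

Apply this to $\{h>z\}$ with $\eta'=\eta z$, and integrate over $1/n\le z\le1$. The range $z<1/n$ contributes at most one. The result follows because $V_1\log n=O(p\log^3n)$. ∎

**Lemma A.2.** *Under (C1)–(C3), with probability $1-O(\alpha)$, every minimizer $\hat b$ of every $R_\tau$, $\tau\in T$, satisfies $E_1(\hat b-\beta(\tau))\le A/8$ and (3.3).*

**Proof:** Work on the event of Lemma A.1, and write $\beta=\beta(\tau)$. We first show that

$$R_\tau(\beta+u)-R_\tau(\beta)\ge\frac{\Lambda}{8\kappa}\qquad\text{when }\Lambda=E_1(u)\in[A/8,\,4An^{C_0}].\tag{A.1}$$

Put $\kappa_1=128\kappa^2$ and $m=\Lambda/(\kappa_1V)\ge1$. Call $i$ *large* if $|t_i|>m$. There are at most $\kappa_1V$ large indices.

All large indices, for all such $u$, belong to one small nonrandom set. To see this, use the deterministic widths with $g=2$ and with $C_0+1$ in place of $C_0$. Let $\theta\ge1$ be the least power of two with $\Lambda\le4A\theta$. Then $\Lambda\ge A\theta/8$, and a large index has

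$$w_i(\theta)>A\theta/(8\kappa_1V)\ge1.$$

By (4.3), there are $O(pV)$ indices with this property. Their union $H$ over the scales has size $O(pV\log n)$. Markov's inequality and the choice of $B$ give $\max_{i\in H}Y_i^*\le B$ with probability at least $1-\alpha$. We assume this from now on.

Put $\varepsilon_i=y_i-q_i(\tau)$ and $P_i=F_i(q_i(\tau))$, so that $2/\kappa\le P_i\le1-2/\kappa$. Integrating the derivative of $\rho_\tau$ and using (C2),

$$R_\tau(\beta+u)-R_\tau(\beta)=\sum_i\Psi_i,\qquad\Psi_i=t_i\int_0^1\{I(\varepsilon_i<\lambda t_i)-P_i\}\,d\lambda.$$

For every $i$,

$$\Psi_i\ge\frac{2|t_i|}{\kappa}-|\varepsilon_i|,\qquad\mathbf E\Psi_i\ge\frac{\min(t_i^2,|t_i|)}{2\kappa}.$$

Use the first bound for the large indices. For the others, apply Lemma A.1 to $(|t_i|/m)I(\varepsilon_i<\lambda t_i)$, separately for each sign of $t_i$, with $\eta=1/(8\kappa)$. Here $t_i^2/m\le\min(t_i^2,|t_i|)$. The sum of these $\Psi_i$ thus differs from its mean by at most

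$$\eta\Lambda+2mV/\eta=\Lambda/(4\kappa).$$

Altogether, $\sum\Psi_i\ge\Lambda/(4\kappa)-\kappa_1VB$. This proves (A.1) for large $C_2$. By convexity, $e=\hat b-\beta$ satisfies $E_1(e)\le A/8$.

Now let $u\in\partial K_\theta$, which implies $E_1(u)\le A\max(\theta,1)$. Suppose first that $E_1(u)\ge\frac12A\max(\theta,1)$, as is always the case for $\theta\ge1$. Subadditivity gives

$$A/8\le E_1(u)/4\le E_1(e+u)\le4An^{C_0}.$$

Apply (A.1) to $e+u$. Since $R_\tau(\hat b)\le R_\tau(\beta)$, we obtain (3.3).

It remains to treat $\theta<1$ with $E_1(u)<A/2$. The indices with $|t_i|>1$ contribute less than $A\theta/2$ to $E_\theta(u)$. At most $A/8$ other indices have $|x_i'e|>1$, and each contributes at most $\theta$. The set $W=\{i:|t_i|\le1,\ |x_i'e|\le1\}$ therefore contributes at least $A\theta/4$.

For $i\in W$, put $h_i=\min(1,|t_i|/\theta)$ if $r_i(\hat b)$ lies strictly between $0$ and $t_i/2$. In all other cases put $h_i=0$. This defines a simple function. With $\hat b$ and $u$ regarded as fixed, (C2) gives $\sum\mathbf Eh_i\ge A/(8\kappa)$. Lemma A.1 with $\eta=1/2$ then gives

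$$\sum_i h_i\ge A/(16\kappa)-2V\ge A/(32\kappa).$$

Optimality supplies subgradients $a_i\in\partial\rho_\tau(r_i(\hat b))$ with $\sum a_ix_i=0$. Hence

$$R_\tau(\hat b+u)-R_\tau(\hat b)=\sum_i\{\rho_\tau(r_i(\hat b)-t_i)-\rho_\tau(r_i(\hat b))+a_it_i\}.$$

Every summand is nonnegative. When $h_i>0$, the summand equals $|t_i-r_i(\hat b)|\ge\theta h_i/2$. This proves (3.3). ∎

**Lemma A.3.** *Under the conditions of Theorem 5.1 there is a constant $C_3$ such that the following holds on the good event. Let $\tau_0\le\tau$ lie in $T$, let $0<\theta\le1$, and suppose $\delta=\tau-\tau_0\le\theta/C_3$. Let $b_0$ minimize $R_{\tau_0}$. Put $d=Q(\tau)-Q(\tau_0)$, and let $\zeta$ be the $\lceil n\tau\rceil$th smallest residual at $b_0$. Then $b_0+de_1$ and $b_0+\zeta e_1$ are $\theta$-centers for $\tau$.*

**Proof:** Write $c=b_0+de_1$ and $r_i=r_i(b_0)$. Taking $C_3\ge\kappa$, we have $0\le d\le\kappa\delta\le\theta$. For $u\in K_\theta$ define

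$$\begin{aligned}\Delta(u)&=\{R_\tau(c+u)-R_\tau(c)\}-\{R_{\tau_0}(b_0+u)-R_{\tau_0}(b_0)\}\\&=\sum_i\int_0^{t_i}\{I(v\le r_i<v+d)-\delta\}\,dv.\end{aligned}$$

The indices with $|t_i|>\theta$ have $\sum|t_i|\le A$. Each of their terms is at most $dI(|r_i|\le2|t_i|)+\delta|t_i|$ in absolute value. By (C1) and Lemma A.1, their total contribution is $O(\delta A)$.

The remaining indices have $\sum t_i^2\le A\theta$. Substitute $v=\lambda t_i$. Apply Lemma A.1 with $\eta=1$, separately for each sign of $t_i$, to

$$(|t_i|/\theta)\,I(\lambda t_i\le r_i<\lambda t_i+d).$$

The contribution of these indices differs from its mean by at most $\kappa dA+2\theta V$.

To bound that mean, put $v_i=x_i'(b_0-\beta(\tau_0))+\lambda t_i$. The density is bounded by $\kappa$ and is $\kappa$-Lipschitz. The mean of the indicator therefore differs from $\delta$ by at most $\kappa d\min(1,|v_i|)$. By Lemma A.2, $\sum\min(1,v_i^2)\le4A$ over these indices. Cauchy–Schwarz bounds the mean contribution by $2\kappa dA$.

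Thus $|\Delta(u)|=O(\delta A+\theta V)$. For large $C_2$ and $C_3$,

$$|\Delta(u)|\le A\theta/(128\kappa)\qquad(u\in K_\theta).$$

By (3.3) at $\tau_0$ and convexity, every minimizer of $R_\tau$ has the form $\hat b=c+u$ with $u\in K_\theta$. This proves the first assertion.

Since $b_0$ minimizes $R_{\tau_0}$, we also have $R_\tau(c)-R_\tau(\hat b)\le|\Delta(u)|$. The point $b_0+\zeta e_1$ minimizes $R_\tau$ along the line $b_0+\mathbb Re_1$, which contains $c$. Its excess over the minimum is therefore at most $A\theta/(128\kappa)$. By (3.3) at $\tau$ and convexity, it lies in $\hat b+K_\theta$. ∎

## References

VAN DEN BRAND, J., Y.T. LEE, Y.P. LIU, T. SARANURAK, A. SIDFORD, Z. SONG AND D. WANG (2021). Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances, *Proceedings of STOC*.

CHERNOZHUKOV, V., I. FERNÁNDEZ-VAL AND B. MELLY (2022). Fast algorithms for the quantile regression process, *Empirical Economics*, **62**, 7–33.

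CLARKSON, K.L. AND D.P. WOODRUFF (2013). Low rank approximation and regression in input sparsity time, *Proceedings of STOC*.

COHEN, M.B. AND R. PENG (2015). $\ell_p$ row sampling by Lewis weights, *Proceedings of STOC*.

DOBKIN, D. AND J.I. MUNRO (1981). Optimal time minimal space selection algorithms, *Journal of the ACM*, **28**, 454–461.

EISNER, M.J. AND D.G. SEVERANCE (1976). Mathematical techniques for efficient record segmentation in large shared databases, *Journal of the ACM*, **23**, 619–635.

FLOYD, R.W. AND R.L. RIVEST (1975). Expected time bounds for selection, *Communications of the ACM*, **18**, 165–172.

JAMBULAPATI, A., J.R. LEE, Y.P. LIU AND A. SIDFORD (2024). Sparsifying generalized linear models, *Proceedings of STOC*.

JOHNSON, R. AND T. ZHANG (2013). Accelerating stochastic gradient descent using predictive variance reduction, *Advances in Neural Information Processing Systems*, **26**.

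KOENKER, R. AND G. BASSETT (1978). Regression quantiles, *Econometrica*, **46**, 33–50.

KOENKER, R. AND V. D'OREY (1987). Computing regression quantiles, *Applied Statistics*, **36**, 383–393.

LEE, Y.T. AND A. SIDFORD (2015). Efficient inverse maintenance and faster algorithms for linear programming, *Proceedings of FOCS*.

LI, Y., J. TANG AND C. FANG (2026). Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390.

LI, Y., R. WANG, L. YANG AND H. ZHANG (2020). Nearly linear row sampling algorithm for quantile regression, arXiv:2006.08397.

MUNRO, J.I. AND M.S. PATERSON (1980). Selection and sorting with limited storage, *Theoretical Computer Science*, **12**, 315–323.

NELSON, J. AND H.L. NGUYEN (2013). OSNAP: Faster numerical linear algebra algorithms via sparser subspace embeddings, *Proceedings of FOCS*.

PORTNOY, S. (1991). Asymptotic behavior of the number of regression quantile breakpoints, *SIAM Journal on Scientific and Statistical Computing*, **12**, 867–883.

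PORTNOY, S. AND R. KOENKER (1997). The Gaussian hare and the Laplacian tortoise: Computability of squared-error versus absolute-error estimators, *Statistical Science*, **12**, 279–300.

VAPNIK, V.N. AND A.YA. CHERVONENKIS (1971). On the uniform convergence of relative frequencies of events to their probabilities, *Theory of Probability and Its Applications*, **16**, 264–280.

YANG, J., X. MENG AND M.W. MAHONEY (2014). Quantile regression for large-scale applications, *SIAM Journal on Scientific Computing*, **36**, S78–S110.

ZEMEL, E. (1984). An $O(n)$ algorithm for the linear multiple choice knapsack problem and related problems, *Information Processing Letters*, **18**, 123–128.
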